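# Sharp limits for estimating a stable noise level from a gap in the support

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real signal is observed with an additive symmetric stable error of known index $1\le\alpha<2$ and unknown level $s$. A gap in the support of the signal identifies $s$, and we determine how accurately $s$ can then be estimated. Suppose that the gap has length $\eta$ and lies in a fixed bounded range, that half of the mass of the signal lies in a fixed larger interval, and that $0<\underline s\le s\le\bar s$. For Cauchy errors the minimax mean squared error is then $n^{-\kappa}$ up to logarithmic factors, where $\kappa=\frac2\pi\arctan\sinh(\pi\eta/4\bar s)$. For $1<\alpha<2$ it is $\exp\{-(\eta+o(1))(\log n/2\bar s)^{1/\alpha}\}$. For nonnegative signals we find the local asymptotic minimax risk with its exact constant. In the Cauchy case it equals $2s^2(\log\log n)/n$.

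*Key words:* deconvolution, stable law, noise level, minimax lower bound, harmonic measure

*MSC:* Primary 62G05, secondary 62G20, 62C20

## 1. Introduction

In deconvolution one observes independent copies of $Y=X+\varepsilon$, where the error $\varepsilon$ is independent of the signal $X$. The classical theory takes the law of $\varepsilon$ as given (Carroll and Hall (1988); Fan (1991)). If this law is known only up to scale, the signal must be restricted, since otherwise part of the noise could be attributed to it.

One possibility is a restriction in the Fourier domain. Matias (2002) and Butucea and Matias (2005) require the signal to be rougher than the noise. The second paper covers stable errors and obtains logarithmic minimax rates for their scale. Butucea, Matias, and Pouet (2008) treat an unknown stable index under a similar condition.

Schwarz and Van Bellegem (2009) instead require a gap in the support of $X$. For normal errors they prove identification and the consistency of a minimum distance estimator. They also observe that identification extends to Cauchy and other symmetric stable errors (their Remark 2.3), and that positive signals have the required gap. They give no rates. Later work under support conditions concerns normal errors (Kneip, Simar, and Van Keilegom (2015); Kotekal (2024); Kim and Sen (2026)). In that case even a bounded signal leaves a squared error of order $(\log\log n/\log n)^2$ for the variance. We know of no published rate under a support condition for stable errors of index $\alpha<2$.

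This note determines how much a gap reveals about the noise level when $1\le\alpha<2$. In Section 2 we find the exact exponent of the minimax risk for a bounded gap. The rate is polynomial for Cauchy errors, with a harmonic measure as its exponent. For $\alpha>1$ it is slower than every power of $n$ and faster than every power of $\log n$. The minimum distance estimator attains both exponents if its weight function decays at most polynomially and its tolerance is $O(n^{-1/2})$. In Section 3 the gap is a half-line. The parametric rate is still unattainable, and we compute the local minimax risk including its constant. Two lemmas from harmonic analysis are proved in an appendix.

## 2. Bounded gap

Let $Y_1,\dots,Y_n$ be an i.i.d. sample from the model
$$Y=X+\varepsilon,\qquad X\sim P,\qquad \mathbf E e^{it\varepsilon}=\varphi_s(t):=e^{-s|t|^\alpha},\tag{1}$$
where $X$ and $\varepsilon$ are independent and $\alpha\in[1,2)$ is known. For a set $\Theta$ of pairs $(P,s)$, put
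$$\mathcal R_n(\Theta)=\inf_{\hat s}\sup_{(P,s)\in\Theta}\mathbf E(\hat s-s)^2 .$$

We write $\varphi^P$ for the characteristic function of $P$, $\hat\varphi_n$ for the empirical characteristic function of the sample, and $\mathcal Fg(t)=\int e^{itx}g(x)\,dx$. The $L^2$-Sobolev space of order $j$ is $W^j$, so that $\|\mathcal Fg\|_{W^j}\asymp\|(1+|x|)^jg\|_2$. Positive constants $c,C$ may change from line to line and do not depend on $n$ or on the unknown parameter.

Let $p_s$ be the density of $\varepsilon$, and set
$$c_\alpha=\Gamma(\alpha)\sin(\pi\alpha/2)/\pi,\qquad \nu(x)=\alpha c_\alpha|x|^{-1-\alpha}.$$
The Lévy density of $\varepsilon$ is $s\nu$. We use the following standard facts (Zolotarev (1986)), which hold uniformly for bounded $s>0$:
$$\begin{gathered}cs(1+|x|)^{-1-\alpha}\le p_s(x)\le C\min(s^{-1/\alpha},s|x|^{-1-\alpha}),\\ |\partial_sp_s|\le Cp_s/s,\qquad p_s(x)\sim s\nu(x)\quad(|x|\to\infty).\end{gathered}\tag{2}$$

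Fix $0<\eta\le2R<2K$ and $0<\underline s<\bar s$. As in Schwarz and Van Bellegem (2009), let $\mathcal P_R^\eta$ consist of the laws that give no mass to some open interval of length $\eta$ in $[-R,R]$. Define
$$\Theta=\{(P,s): P\in\mathcal P_R^\eta,\ P([-K,K])\ge1/2,\ \underline s\le s\le\bar s\}.$$
Put $b=\eta/2$ and $I=(-b,b)$. The subset $\Theta^0\subset\Theta$ on which $P(I)=0$ describes a gap whose position is known.

Some condition like the one involving $K$ is necessary. If $\varepsilon'$ has density $p_\tau$, the signal $\max(M+\varepsilon',R)$ at level $s$ cannot be distinguished from the constant signal $M$ at level $s+\tau$ as $M\to\infty$.

For a continuous positive probability density $h$, let $\|g\|_h=\int|g|h$. A *minimum distance estimator* is a measurable choice $(\hat P,\hat s)\in\Theta$ that minimizes $\|\varphi^P\varphi_s-\hat\varphi_n\|_h$ over $\Theta$ up to a tolerance $\delta_n>0$. Such a choice exists by separability.

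**Theorem 2.1 (Rates).** *(a) Let $\alpha=1$ and*
$$\kappa=\frac2\pi\arctan\sinh\frac{\pi\eta}{4\bar s}.$$
*Then, for large $n$,*
$$c(\log n)\,n^{-\kappa}\le\mathcal R_n(\Theta)\le(\log n)^Cn^{-\kappa},\qquad \mathcal R_n(\Theta^0)\asymp(\log n)\,n^{-\kappa}.$$

*(b) Let $1<\alpha<2$ and $T_n=(\log n/2\bar s)^{1/\alpha}$. Then $\mathcal R_n(\Theta)$ and $\mathcal R_n(\Theta^0)$ are both $\exp\{-(\eta+o(1))T_n\}$.*

*In both cases, every minimum distance estimator attains the upper bound on $\Theta$, provided that $\delta_n=O(n^{-1/2})$ and $h(t)\ge c(1+|t|)^{-N}$ for some integer $N$.*

For example, $\kappa\approx0.74$ if the gap is as long as the largest interquartile range $2\bar s$ of the Cauchy error.

One analytic function yields both the lower and the upper bound. With $z=x+iy$ and principal branches, set
$$\begin{aligned}\Phi(z)&=\frac2\pi\arccos\frac{\cosh(\pi z/2\bar s)}{\cosh(\pi b/2\bar s)},&\Omega&=\{|y|\le\bar s\},&&\text{if }\alpha=1,\\ \Phi(z)&=\sqrt{b^2-z^2},&\Omega&=\mathbb C,&&\text{if }\alpha>1.\end{aligned}$$

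**Lemma 2.2.** *(i) $\Phi$ is analytic on $\Omega$ off the two rays $\mathbb R\setminus I$. Its limits $\Phi_\pm$ on the two sides of the rays are imaginary and opposite, and $|\Phi(z)|\le C|z\mp b|^{1/2}$ near $\pm b$.*

*(ii) On $I$ we have $\Phi>0$ and $cx^2\le\Phi(0)-\Phi(x)\le Cx^2$.*

*(iii) If $\alpha>1$, then $\Phi(0)=b$ and $|y|\le\operatorname{Re}\Phi\le|y|+b$.*

*(iv) If $\alpha=1$, then $\Phi(0)=\kappa$ and $|y|/\bar s\le\operatorname{Re}\Phi\le1$. Each derivative of $x\mapsto\Phi(x\pm i\bar s)$ of positive order is bounded.*

*Proof.* For $\alpha=1$, the argument of the arccosine has nonnegative real part on $\Omega$, and it lies in $[1,\infty)$ exactly on the rays. This gives (i) and $0\le\operatorname{Re}\Phi\le1$. On the boundary lines,
$$\Phi(x\pm i\bar s)=1\mp\frac{2i}\pi\operatorname{arsinh}\frac{\sinh(\pi x/2\bar s)}{\cosh(\pi b/2\bar s)}.$$
The derivative bounds follow, and the maximum principle in each half of the strip gives $\operatorname{Re}\Phi\ge|y|/\bar s$. The identity $\arccos(1/\cosh v)=\arctan\sinh v$ gives $\Phi(0)=\kappa$.

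For $\alpha>1$, (i) is clear, and (iii) follows from $2(\operatorname{Re}\Phi)^2=|b^2-z^2|+b^2-x^2+y^2$.

In both cases $\Phi$ is even on $I$ and strictly decreasing in $|x|$, with $\Phi''(0)<0$. This proves (ii). □

In particular, $\kappa$ is the probability that a planar Brownian motion started at the centre of the gap reaches the lines $y=\pm\bar s$ before it hits $\mathbb R\setminus I$.

We also need the entire function $k(z)=(b\sin(z/b)/z)^4$. It satisfies $0\le k\le1$ on $\mathbb R$, $k\ge c$ on $I$, and $|k(z)|\le Ce^{4|y|/b}(1+|x|)^{-4}$.

### 2.1. Lower bound

We add a little noise to a signal with a gap. We then reopen the gap by a perturbation that the remaining noise makes almost invisible.

*Proof of the lower bounds in Theorem 2.1.* Fix a law $Q$ with $Q([-K,K])>1/2$ and with a bounded density $q$ that vanishes on $I$ and is at least $c(1+|x|)^{-4}$ elsewhere. For large $\lambda$ and a small constant $A\in(0,1)$, put
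$$\tau=A\lambda^{1/2}e^{-\lambda\Phi(0)},\qquad s=\bar s-\tau,\qquad u=q*p_\tau .$$
The constants $c,C$ below do not depend on $A$ or $\lambda$. Off $I$ we have $u(x)\ge c(1+|x|)^{-4}$. On $I$, (2) gives
$$u(x)\le C\min\{1,\tau(b-|x|)^{-\alpha}\}.$$

For $z\in\Omega\setminus\mathbb R$ define
$$J(z)=\frac1{2\pi i}\int_I\frac{u(v)e^{\lambda\Phi(v)}}{k(v)(v-z)}\,dv,\qquad F(z)=k(z)e^{-\lambda\Phi(z)}J(z),$$
and let $D(x)=F(x+i0)-F(x-i0)$. The function $ue^{\lambda\Phi}/k$ is Hölder continuous on $[-b,b]$. By the Plemelj formulas (Muskhelishvili (1953)), it is the jump of $J$ across $I$, and $J$ has at most logarithmic singularities at $\pm b$. Therefore
$$D=u\ \text{ on }I,\qquad D=-2k\sinh(\lambda\Phi_+)J\ \text{ off }[-b,b].$$
Off $[-b,b]$ both $J$ and $\sinh(\lambda\Phi_+)$ are imaginary, so $D$ is real.

*Size of $D$.* Split $I$ into $I_0=\{\Phi\ge\Phi(0)/6\}$ and the remainder $I_1$. The set $I_0$ has positive distance from $\pm b$, so $u\le C\tau$ there. On $I_1$ we use $u(v)\le C\tau^{1/5}(b-|v|)^{-2/5}$. Together with Lemma 2.2(ii), this gives
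$$\int_{I_0}ue^{\lambda\Phi}\le CA,\qquad \int_{I_1}\frac{u(v)e^{\lambda\Phi(v)}}{(b-|v|)^{1/2}}\,dv\le Ce^{-c\lambda}.\tag{3}$$
For $|x|>b$ and $v\in I$,
$$|x-v|\ge(|x|-b)^{1/2}(b-|v|)^{1/2},\qquad |\sinh(\lambda\Phi_+(x))|\le\min\{1,C\lambda(|x|-b)^{1/2}\}.$$
Hence, for large $\lambda$,
$$|D(x)|\le C(A+\lambda e^{-c\lambda})k(x)\le CA(1+|x|)^{-4},\qquad |x|>b.\tag{4}$$
If $A$ is small, $u-D$ is thus nonnegative and vanishes on $I$.

*Size of $D*p_s$.* For $y>0$ with $iy\in\Omega$, Cauchy's theorem above and below the real axis gives
$$\mathcal FD(t)=e^{-ty}\mathcal F[F(\cdot+iy)](t)-e^{ty}\mathcal F[F(\cdot-iy)](t).\tag{5}$$
By (3), $|J|\le C$ when $|y|\ge\underline s$. We claim that, for a suitable choice of $\lambda$, the mass $m=\int D$ satisfies
$$m^2+\int(1+|x|)^{1+\alpha}(D*p_s)^2(x)\,dx\le C/n.\tag{6}$$

For $\alpha=1$, take $\lambda=\frac12\log n$ and $y=s$. Since $\lambda\tau\to0$, Lemma 2.2(iv) yields $|F(x\pm is)|\le Ce^{-\lambda}(1+|x|)^{-4}$. The multipliers $e^{-s|t|\pm st}$ are bounded and Lipschitz. So (5) gives $|m|+\|\varphi_s\mathcal FD\|_{W^1}\le Ce^{-\lambda}$, which implies (6).

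For $\alpha>1$, take $\lambda=(1+\zeta)T_n$ with a fixed $\zeta>0$. Lemma 2.2(iii) yields $|F(z)|\le Ce^{-(\lambda-4/b)|y|}(1+|x|)^{-4}$ for $|y|\ge\underline s$. Letting $y\to\infty$ in (5) shows that $\mathcal FD(t)=0$ for $|t|<\lambda-4/b$, and in particular $m=0$. By (4), $\mathcal FD$ and its first two derivatives are bounded. Consequently
$$\|\varphi_s\mathcal FD\|_{W^2}^2\le C\int_{\lambda-4/b}^\infty t^4e^{-2st^\alpha}dt=o(1/n),$$
and (6) follows.

*Two hypotheses.* Let $P$ have density $(u-D)/(1-m)$. Since $u\to q$ in $L^1$, (4) shows that $(P,s)$ and $(Q,\bar s)$ belong to $\Theta^0$ when $A$ is small and $n$ is large. The two densities of $Y$ differ by
$$\frac{m\,q*p_{\bar s}-D*p_s}{1-m},$$
and $q*p_{\bar s}\ge c(1+|x|)^{-1-\alpha}$. By (6), their $\chi^2$-divergence is at most $C/n$, so that of the $n$-fold products is bounded.

Two hypotheses with bounded $\chi^2$-divergence have a testing error bounded away from zero (Tsybakov (2009), Theorem 2.2). Hence
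$$\mathcal R_n(\Theta)\ge\mathcal R_n(\Theta^0)\ge c\tau^2=cA^2\lambda e^{-2\lambda\Phi(0)}.$$
This is the lower bound in (a). Letting $\zeta\downarrow0$ gives the one in (b). □

### 2.2. Upper bound

*Proof of the upper bounds in Theorem 2.1.* Let $f=k\cosh(\lambda\Phi)$. By Lemma 2.2(i), $f$ extends analytically across the rays. It satisfies $f\ge0$ on $I$ and $|f|\le1$ on $\mathbb R\setminus I$. By Lemma 2.2(ii),
$$M:=\int_If\ge c\lambda^{-1/2}e^{\lambda\Phi(0)}.$$

Take $(P,s),(Q,s')\in\Theta$ with $\tau=s'-s>0$, and let $a+I\subset[-R,R]$ be a gap of $P$. Then $\int f(x-a)\,dP(x)\le1$. By (2), $Q*p_\tau\ge c\tau$ on $[-R,R]$, so
$$\int f(x-a)(Q*p_\tau)(x)\,dx\ge c\tau M-1.$$
Subtracting the two inequalities and using Fourier inversion, we obtain
$$cM|s'-s|\le2+\frac1{2\pi}\Big|\int e^{-ita}\,\mathcal Ff(-t)\,e^{s|t|^\alpha}(\varphi^Q\varphi_{s'}-\varphi^P\varphi_s)(t)\,dt\Big|.\tag{7}$$

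If $(P,s)$ is the true parameter, a minimum distance estimator satisfies
$$\|\varphi^{\hat P}\varphi_{\hat s}-\varphi^P\varphi_s\|_h\le2\|\hat\varphi_n-\varphi^P\varphi_s\|_h+\delta_n .$$
The right side has second moment $O(1/n)$. We apply (7) to the true and the estimated parameter, in the order of their levels, and get
$$\mathbf E(\hat s-s)^2\le C\lambda e^{-2\lambda\Phi(0)}(1+B^2/n),\qquad B=\sup_t\frac{|\mathcal Ff(t)|e^{\bar s|t|^\alpha}}{h(t)}.\tag{8}$$

For $\alpha>1$, the function $f$ is entire and $|f(z)|\le Ce^{\lambda b+(\lambda+4/b)|y|}(1+|x|)^{-4}$. Thus $\mathcal Ff$ is bounded by $Ce^{\lambda b}$ and vanishes for $|t|>\lambda+4/b$. With $\lambda=(1-\zeta)T_n$ we have $B^2=o(n)$. Letting $\zeta\downarrow0$ in (8) proves (b).

For $\alpha=1$, take $\lambda=\frac12\log n$. A shift of the contour and Lemma 2.2(iv) give
$$\begin{gathered}e^{\bar s|t|}\mathcal Ff(t)=\mathcal F[f(\cdot+i\bar s\operatorname{sgn}t)](t),\\ |f^{(j)}(x\pm i\bar s)|\le C_j\lambda^je^\lambda(1+|x|)^{-4}.\end{gathered}\tag{9}$$
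Hence $B\le C\lambda^Ne^\lambda$, and (8) proves the upper bound on $\Theta$.

It remains to remove the surplus logarithms on $\Theta^0$ when $\alpha=1$. For $0\le r\le\bar s$, define $f_r$ by $\mathcal Ff_r=e^{r|t|}\mathcal Ff$. Consider the seminorm $\sup_r|\int f_r\,d\mu|$ on signed measures $\mu$. Choose a parameter in $\Theta^0$ whose law of $Y$ is closest to the empirical law in this seminorm, up to tolerance $1$. Then (7) with $a=0$ gives
$$M|\hat s-s|\le C\big(1+\sup_r|Z(r)|\big),\qquad Z(r)=\frac1n\sum_{j=1}^nf_r(Y_j)-\mathbf Ef_r(Y).$$

By Plancherel's theorem and Hölder's inequality, $\|f_r\|_2$ and $\|\partial_rf_r\|_2$ are log-convex in $r$. At $r=\bar s$ they are at most $Ce^\lambda$ and $C\lambda e^\lambda$, by (9). At $r=0$ the first is at most $Ce^{\kappa\lambda}$, and the second is at most $C\|f_{\bar s/2}\|_2\le Ce^{(1+\kappa)\lambda/2}$. Since $\kappa<1$, their product is at most $C\lambda e^{2\lambda-c\lambda(\bar s-r)}$.

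The density of $Y$ is bounded by $1/(\pi\underline s)$, so
$$\mathbf E\sup_rZ(r)^2\le\mathbf EZ(0)^2+2\int_0^{\bar s}\mathbf E|Z(r)Z'(r)|\,dr\le Ce^{2\lambda}/n=C.$$
Therefore $\mathcal R_n(\Theta^0)\le CM^{-2}\le C(\log n)n^{-\kappa}$. □

**Remark 2.3.** The weight $h$ plays no part in the consistency theorem of Schwarz and Van Bellegem (2009), but Theorem 2.1 fails without a condition on it. Let $\alpha=1$, let $h$ be the standard normal density, and let $\delta_n=3n^{-1/2}$. Carry out the construction of Section 2.1 with $\Phi(z)=\sqrt{b^2-z^2}$ and $\lambda=2\sqrt{\log n}$. The two characteristic functions of $Y$ agree for $|t|<\lambda-4/b$, so their $\|\cdot\|_h$-distance is $o(n^{-1/2})$. Under $(Q,\bar s)$, the pair $(P,\bar s-\tau)$ therefore has contrast at most $\delta_n$ with probability at least $3/4$. Hence some minimum distance estimator has maximal risk at least $e^{-C\sqrt{\log n}}$.

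**Remark 2.4.** The obstruction disappears for $\alpha<1$. In that case there is a nonzero $f\ge0$, supported in $I$, with $|\mathcal Ff(t)|\le C\exp(-|t|^{\alpha'})$ for some $\alpha'>\alpha$ (Ingham (1934)). Inequality (7) then holds without the term $2$, and the estimators of Theorem 2.1 have risk $O(1/n)$.

## 3. Nonnegative signal

Let $\mathcal P_+$ be the set of all laws on $[0,\infty)$, and let $d$ be the Lévy distance. For $P_0\in\mathcal P_+$ and $0<\delta<s_0$, put
$$\Theta_\delta=\{(P,s):P\in\mathcal P_+,\ d(P,P_0)+|s-s_0|\le\delta\}.$$

**Theorem 3.1 (Exact risk).** *Let $1\le\alpha<2$ and*
$$v_n=\begin{cases}2\log\log n,&\alpha=1,\\[4pt] \dfrac2{c_\alpha}\Big(\dfrac{\alpha}{\pi(\alpha-1)}\Big)^{\alpha}(\log n)^{\alpha-1},&1<\alpha<2.\end{cases}$$
*For every $P_0\in\mathcal P_+$ and every $s_0>0$,*
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\frac{n\mathcal R_n(\Theta_\delta)}{v_n}=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\frac{n\mathcal R_n(\Theta_\delta)}{v_n}=s_0^2 .$$

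No smoothness or moments are assumed, and the limit does not depend on $P_0$. The Cramér–Rao bound for the scale of a directly observed Cauchy sample is $2s_0^2/n$. An unknown nonnegative signal thus multiplies the risk by exactly $\log\log n$, to first order.

To interpret $v_n$, define $L_n$ by $s_0^2v_n=s_0L_n^\alpha/c_\alpha$, that is,
$$L_n=\frac{2s_0}\pi\log\log n\quad(\alpha=1),\qquad L_n=\frac{2\alpha s_0}{\pi(\alpha-1)}\Big(\frac{\log n}{2s_0}\Big)^{1-1/\alpha}\quad(\alpha>1).$$
The proof shows that a change of the signal can conceal a change of $s$ to the right of $-L_n$, but not to the left of it. The information that remains is the number of observations below $-L_n$, whose mean is about $nsc_\alpha L_n^{-\alpha}$.

Throughout this section we fix $\zeta\in(0,1/4)$ and $\theta\in(\alpha/2,1)$, on which constants may depend. Both bounds use the objects $\psi,\beta,L,\mu_\pm$ of Lemma A.1, with parameters
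$$\sigma=(1+O(\zeta))s_0,\qquad T=(1+O(\zeta))(\log n/2s_0)^{1/\alpha}.$$
By part (ii) of that lemma, $\lim_nL/L_n$ tends to $1$ as $\zeta\downarrow0$.

### 3.1. Lower bound

*Proof of the lower bound in Theorem 3.1.* Fix $\delta$, and choose a density $f_0\in C_c^\infty((0,\infty))$ within Lévy distance $\delta/2$ of $P_0$. Let
$$\sigma=(1-\zeta)s_0,\qquad(1+\zeta)\sigma T^\alpha=(\tfrac12-\zeta)\log n,\qquad\Lambda=(1-\zeta)L.$$

Define $a$ by $\mathcal Fa=-|t|^\alpha\mathcal Ff_0$, so that $\partial_s(f_0*p_s)=a*p_s$. The function $a$ is bounded and equals $\nu*f_0$ off the support of $f_0$. It is therefore integrable, with $\int a=0$, and $0\le a\le\nu$ on $(-\infty,0)$. Write $a=a_1+a_2+a_3$ for its restrictions to $(-\infty,-\Lambda)$, $[-\Lambda,0)$ and $[0,\infty)$.

*Moving $a_2$ to the positive half-line.* Put
$$\varrho=\mathbf 1_{(-\infty,0)}\,(a_2*\mu_-),\qquad\tilde a_2=\mu_+*\big(\mathbf 1_{[0,\infty)}\,(a_2*\mu_-)\big).$$
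The measures $\mu_+$ and $\mu_-$ are convolution inverses, so $a_2=\tilde a_2+\mu_+*\varrho$. By Lemma A.1(v), $\varrho$ is supported in $[-\Lambda,0]$, $\tilde a_2$ is supported in $[0,\infty)$, and
$$\|\tilde a_2\|_1\le(\log n)^Cn^{1/2-\zeta}.$$
Plancherel's theorem and Lemma A.1(iv) give
$$\|\varrho\|_2\le\|e^{-x}(a_2*\mu_-)\|_2\le\sup_t|e^{-\psi(t+i)}|\;\|e^{-x}a_2\|_2\le Ce^{-\zeta L}.\tag{10}$$

Set $\gamma=\int a_1+\int\varrho$, which is $O(L^{-\alpha})$, and let $m=a_3+\tilde a_2+\gamma f_0$. Then $m$ is supported in $[0,\infty)$ and
$$a-m=a_1+\mu_+*\varrho-\gamma f_0.\tag{11}$$
Since $\mu_+(\mathbb R)=e^{\psi(0)}=1$, we have $\int m=0$.

*A submodel.* Let $\tau_n=n^{-1/2+\zeta/2}$, so that $\tau_n\|m\|_1\le n^{-\zeta/3}$ for large $n$. For $|\tau|\le\tau_n$, take the level $s=s_0-\tau$ and the signal density $(f_0+e_\tau)/Z$, where
$$e_\tau=\tau m+\tau_n|m|\ge0,\qquad Z=1+\tau_n\|m\|_1.$$
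For large $n$ these parameters lie in $\Theta_\delta$. The density $q_\tau$ of $Y$ satisfies
$$Zq_\tau=f_0*p_s+e_\tau*p_s,\qquad -Z\,\partial_\tau q_\tau=(a-m)*p_s+e_\tau*\partial_sp_s .$$

Write $N(g)^2=\int g^2/(f_0*p_s)$. By (2), $|e_\tau*\partial_sp_s|\le Ce_\tau*p_s$. Hence (11) and the triangle inequality bound the Fisher information by
$$\mathcal I(\tau)^{1/2}\le N(a_1*p_s)+N(\varrho*\mu_+*p_s)+|\gamma|+C\|e_\tau\|_1^{1/2}.\tag{12}$$
The last two terms are $o(L^{-\alpha/2})$.

*The second term of (12).* For $t>0$, the Fourier transform of $\mu_+*p_s$ is $e^{-iLt}e^{\beta(t)-st^\alpha}$. Its modulus is at most $e^{-(s-\sigma)t^\alpha}$. Fourier inversion and Lemma A.2 with $\xi=1$ give
$$|\mu_+*p_s(x)|\le C(1+|x+L|)^{-1-\theta}.$$
We have $f_0*p_s\ge c(1+|x|)^{-1-\alpha}$ and $2\theta>\alpha$. Minkowski's inequality and (10) therefore yield
$$N(\varrho*\mu_+*p_s)^2\le CL^{1+\alpha}\|\varrho\|_1^2\le CL^{2+\alpha}e^{-2\zeta L}=o(L^{-\alpha}).$$

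*The first term of (12).* Split the integral $\int a_1(x)p_s(y-x)\,dx$ according to whether $|x-y|\le\zeta|y|$. The part where this holds is at most $\nu((1-\zeta)y)$, and it vanishes unless $|y|\ge\Lambda/2$. The other part is at most $C\|a_1\|_1(1+|y|)^{-1-\alpha}$. Since $\|a_1\|_1\le c_\alpha\Lambda^{-\alpha}$ and $f_0*p_s\sim s\nu$ at infinity,
$$N(a_1*p_s)^2\le\|a_1\|_1\sup_y\frac{a_1*p_s(y)}{f_0*p_s(y)}\le\frac{c_\alpha+o(1)}{(1-\zeta)^{1+\alpha}s_0\Lambda^\alpha}.$$

All these bounds are uniform in $\tau$. The density $q_\tau$ is positive and continuously differentiable in $\tau$, and its derivative has an integrable majorant. The van Trees inequality with a squared cosine prior (Gill and Levit (1995)) now gives
$$\mathcal R_n(\Theta_\delta)\ge\frac1{n\sup_\tau\mathcal I(\tau)+\pi^2\tau_n^{-2}}\ge(1-o(1))(1-\zeta)^{1+2\alpha}\,\frac{s_0L^\alpha}{c_\alpha n}.$$
Letting $\zeta\downarrow0$ shows that $\liminf_n n\mathcal R_n(\Theta_\delta)/v_n\ge s_0^2$ for every $\delta$. □

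### 3.2. Upper bound

*Proof of the upper bound in Theorem 3.1.* Take $\delta\le\zeta\min(1,s_0)/4$. Then there is a $K_0$ such that $P([0,K_0])\ge1-\zeta$ throughout $\Theta_\delta$. Let
$$S=[s_0-\delta,s_0+\delta],\qquad\sigma=(1+\zeta)s_0,\qquad\sigma((1-\zeta)T)^\alpha=(\tfrac12+\zeta)\log n.$$
Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1-\zeta]$ and $0$ on $[1,\infty)$. For $|r|\le s_0+\delta$, define
$$\phi_r(t)=\frac{e^{-\beta(t)+rt^\alpha}\chi(t/T)}{1-it},\qquad g_r(y)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\{\phi_r(t)e^{it(y+L)}\}\frac{dt}t .$$
Put $G_n(r)=n^{-1}\sum_jg_r(Y_j)$, and let $\hat s$ be the smallest minimizer of $|G_n|$ on $S$. All estimates below are uniform over $\Theta_\delta$.

Since $\operatorname{Re}\beta(t)=\sigma t^\alpha$ on $[0,T]$, Lemma A.2 applies to $\phi_r$. Taking $\xi=0$ and using $\int_0^\infty e^{-t}\sin(tz)\,dt/t=\arctan z$, we obtain
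$$|g_r(y)-\mathbf 1\{y<-L\}|\le C(1+|y+L|)^{-\theta}.\tag{13}$$

*Bias.* The function $U(z)=e^{-\psi(z)}/(1-iz)$ is analytic in the upper half-plane and continuous on its closure. It satisfies $U(0)=1$, $U(z)=O(1/|z|)$ and $U(-t)=\overline{U(t)}$. For $x\ge0$, integration along a semicircular contour indented at the origin gives
$$\frac1\pi\int_0^\infty\operatorname{Im}\{U(t)e^{itx}\}\frac{dt}t=\frac12 .$$
Now $\phi_0(t)e^{iLt}=U(t)\chi(t/T)$. By Lemma A.1(i), for $x\ge0$,
$$|g_0(x)|\le\frac1\pi\int_{(1-\zeta)T}^\infty|U(t)|\frac{dt}t\le Cn^{-1/2-\zeta}.$$

If the integral defining $g_r(y)$ is restricted to $t\ge t_0$, it remains bounded uniformly in $t_0>0$ and $y$. Indeed, this holds with $e^{-t}$ in place of $\phi_r$, and $(\phi_r(t)-e^{-t})/t$ is integrable. We may therefore take expectations under the integral, which gives
$$\mathbf Eg_s(Y)=\int g_0\,dP=O(n^{-1/2-\zeta}).$$

*Variance.* Because $X\ge0$, the density of $Y$ is at most $CL^{-1-\alpha}$ on $(-\infty,-L/2]$. Hence
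$$\mathbf E(1+|Y+L|)^{-2\theta}\le CL^{-1-\alpha}+CL^{-2\theta}=o(L^{-\alpha}).$$
Also $\mathbf P(Y<-L)\le\mathbf P(\varepsilon<-L)\sim sc_\alpha L^{-\alpha}$. Combining these bounds with (13) and the bias bound, we get
$$\mathbf EG_n(s)^2\le(1+o(1))\frac{sc_\alpha}{nL^\alpha}.\tag{14}$$

*Slope.* For $r\in S$,
$$-\mathbf EG_n'(r)=\int\frac1\pi\operatorname{Im}\int_0^\infty t^{\alpha-1}\phi_{r-s}(t)e^{it(x+L)}\,dt\;dP(x).$$
By Lemma A.2 with $\xi=\alpha$, the inner integral is $\Gamma(\alpha)(1-iz)^{-\alpha}+o(z^{-\alpha})$, where $z=x+L$. Thus
$$-\mathbf EG_n'(r)=(c_\alpha+o(1))\int(x+L)^{-\alpha}dP(x)\ge(1-\zeta-o(1))c_\alpha L^{-\alpha}.$$
Moreover,
$$\sup_{r\in S}|G_n'(r)-\mathbf EG_n'(r)|\le C\int_0^\infty t^{\alpha-1}e^{-ct}|\hat\varphi_n(t)-\mathbf E\hat\varphi_n(t)|\,dt,$$
and the right side has fourth moment $O(n^{-2})$. Outside an event of probability $O(L^{4\alpha}n^{-2})=o(1/n)$, we therefore have $G_n'\le-(1-2\zeta)c_\alpha L^{-\alpha}$ on $S$.

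When this holds, either $\hat s$ is the zero of $G_n$, or $G_n$ has constant sign on $S$. In both cases $|G_n(s)-G_n(\hat s)|\le|G_n(s)|$, so
$$|\hat s-s|\le\frac{L^\alpha|G_n(s)|}{(1-2\zeta)c_\alpha}.$$
Since $|\hat s-s|\le2\delta$ always, (14) gives
$$\mathcal R_n(\Theta_\delta)\le(1+o(1))\frac{1+\zeta}{(1-2\zeta)^2}\,\frac{s_0L^\alpha}{c_\alpha n}.$$
The risk $\mathcal R_n(\Theta_\delta)$ is monotone in $\delta$, so letting $\zeta\downarrow0$ finishes the proof. □

## 4. Conclusion

For symmetric stable errors with $1\le\alpha<2$, a gap in the support gives much faster rates for the noise level than the logarithmic ones of Butucea and Matias (2005). Their Fourier classes and the classes used here are not nested. The lower bounds show where the improvement stops. A bounded gap gives a polynomial rate only for Cauchy errors, and even a half-line does not give the parametric rate. A change of behaviour at $\alpha=1$ was found earlier, in a different form, by van Es and Uh (2004) for kernel estimators with known error law.

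The tools are classical. Pairing a test function with a least favourable perturbation follows Donoho and Liu (1991). Harmonic measure governs the stability of analytic continuation (see Trefethen (2020)), and Polyanskiy, Suresh, and Wu (2017) used complex analysis to find exact exponents in population recovery. The function $\cosh(\lambda\sqrt{b^2-z^2})$ and the outer function $e^{-\psi}$ are standard objects in the theory of the logarithmic integral (Koosis (1988)). Section 3.1 uses the factorization method of Wiener (1949), and $g_r$ is modelled on the inversion formula of Gil-Pelaez (1951).

Our results concern the noise level only and do not cover normal errors. For Cauchy errors and a gap of unknown position, the power of $\log n$ in the minimax risk remains open. The estimator of Section 3.2 is tuned to $s_0$ and $\zeta$, and we have not studied a data-driven version.

## A. Technical lemmas

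**Lemma A.1.** *Let $1\le\alpha<2$, $\zeta\in(0,1/4)$ and $\sigma>0$. For each $T\ge2$ there are a real number $L$ and a bounded function $\psi$, analytic in the upper half-plane and continuous on its closure, with $\psi(0)=0$ and $\psi(-\bar z)=\overline{\psi(z)}$. They have the following properties, with constants independent of $T$.*

*(i) $0\le\operatorname{Re}\psi\le(1+\zeta)\sigma T^\alpha$. On the real line, $\operatorname{Re}\psi(t)$ is nondecreasing in $|t|$ and at most $\sigma|t|^\alpha$, with equality for $|t|\le T$.*

*(ii) If $\alpha=1$, then $L=\frac{2\sigma}\pi\log T+O(1)$. If $\alpha>1$, then $L=\sigma\ell T^{\alpha-1}$, where $\ell$ is a constant with $1\le\ell\,\frac{\pi(\alpha-1)}{2\alpha}\le1+\zeta$.*

*(iii) Let $\beta(t)=\psi(t)+iLt$. For every $\theta\in(0,1)$, $j\in\{0,1,2\}$ and $t>0$, we have $|\beta^{(j)}(t)|\le C_\theta(t^{\theta-j}+t^2)$.*

*(iv) $\operatorname{Re}\psi(t+i)\ge L-C$ for all real $t$.*

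*(v) $e^{\pm\psi}=\mathcal F\mu_\pm$ for finite real signed measures $\mu_\pm$ on $[0,\infty)$. Their total variations satisfy $\|\mu_-\|\le CT^3$ and $\|\mu_+\|\le CT^3e^{(1+\zeta)\sigma T^\alpha}$.*

*Proof.* Choose an even function $\omega$ that is smooth off the origin and nondecreasing in $|u|$. We require that it equal $|u|^\alpha$ on $[-1,1]$, be at most $|u|^\alpha$ everywhere, and equal a constant $\omega_\infty\le1+\zeta$ for large $|u|$. Set
$$\Psi(z)=\omega_\infty+\frac1{\pi i}\int\frac{\omega(u)-\omega_\infty}{u-z}\,du,\qquad\psi(z)=\sigma T^\alpha\Psi(z/T).$$
Since $\omega-\omega_\infty$ is Lipschitz with compact support, $\Psi$ is bounded and continuous up to the real axis. Its real part is the Poisson integral of $\omega$. This proves (i), and the evenness of $\omega$ gives the symmetry of $\psi$ and $\psi(0)=0$.

We can write $\omega-\omega_\infty$ as the sum of a function in $C_c^\infty$ and a function supported in $[-1/4,1/4]$. Hence $\Psi'$ and $\Psi''$ are bounded for real $|u|\ge1/2$.

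Let $\Sigma(z)=(-iz)^\alpha/\cos(\pi\alpha/2)$ if $\alpha>1$, and $\Sigma(z)=\frac{2i}\pi z\log(-iz)$ if $\alpha=1$. Then $\operatorname{Re}\Sigma(u)=|u|^\alpha$ for real $u$. By Schwarz reflection, $\Psi-\Sigma$ extends analytically to the unit disc. There we have
$$\Psi(z)=\Sigma(z)-i\ell z+H(z),$$
with $\ell$ real, $H$ analytic and $H(z)=O(z^2)$. Rescaling gives
$$\psi(z)=\sigma\Sigma(z)-iLz+\sigma T^\alpha H(z/T),\qquad|z|\le T/2,\tag{15}$$
where $L=\sigma\ell T^{\alpha-1}$ if $\alpha>1$, and $L=\sigma(\ell+\frac2\pi\log T)$ if $\alpha=1$. For $\alpha>1$,
$$\ell=\lim_{y\downarrow0}\frac{\Psi(iy)}y=\frac2\pi\int_0^\infty\frac{\omega(u)}{u^2}\,du.$$
This proves (ii).

For $t\le T/2$, (iii) follows from (15), because the $j$-th derivative of its last term is $O(T^{\alpha-2}t^{2-j})$. For $t\ge T/2$, it follows from $|\psi^{(j)}(t)|\le CT^\alpha\le Ct^2$ and $|L|\le CT\le Ct$.

The function $\omega_\infty-\omega$ and the Poisson kernel are even, nonnegative and nonincreasing in $|u|$. Their convolution is therefore largest at zero. Hence $\operatorname{Re}\psi(t+i)\ge\psi(i)$, and $\psi(i)=L+O(1)$ by (15). This is (iv).

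Finally, put $\psi_\infty=\sigma T^\alpha\omega_\infty$. The Hilbert transform preserves $W^1$, so $\|\psi-\psi_\infty\|_{W^1}\le CT^3$. It follows that
$$\|e^{\pm\psi}-e^{\pm\psi_\infty}\|_{W^1}\le CT^3\sup|e^{\pm\psi}|.$$
These two functions are bounded, analytic and $O(1/|z|)$ in the upper half-plane. By the Paley–Wiener theorem, they are Fourier transforms of $L^2$ functions on $[0,\infty)$, which are real by the symmetry of $\psi$. Apply the inequality $\|g\|_1\le C\|\mathcal Fg\|_{W^1}$ and add atoms of mass $e^{\pm\psi_\infty}$ at the origin. This gives (v). □

**Lemma A.2.** *With $\beta$ as in Lemma A.1, consider a family of functions $\phi(t)=e^{\pm\beta(t)+rt^\alpha}w(t)$, $t>0$. Suppose that $w(0)=1$, and that $r$, $w$, $w'$ and $w''$ are uniformly bounded. Suppose also that $|e^{\pm\beta(t)+rt^\alpha}|\le e^{-ct^\alpha}$ on the support of $w$. Then, for $\xi\ge0$ and $0<\rho<\min(\xi+1,2)$,*
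$$\Big|\int_0^\infty t^{\xi-1}\big(\phi(t)-e^{-t}\big)e^{itz}\,dt\Big|\le C(1+|z|)^{-\rho},\qquad z\in\mathbb R,$$
*uniformly over the family and over $T\ge2$.*

*Proof.* Choose $\theta\in(0,1)$ with $\xi+\theta\ge\rho$. Using Lemma A.1(iii) separately for $t\le1$ and $t\ge1$, we find that the $j$-th derivative of $\phi(t)-e^{-t}$ is $O(t^{\theta-j}e^{-ct})$ for $j\le2$. So $g(t)=t^{\xi-1}(\phi(t)-e^{-t})$ satisfies
$$|g^{(j)}(t)|\le Ct^{\rho-1-j}e^{-ct},\qquad j=0,1,2.$$
This proves the claim for $|z|\le1$.

For $|z|>1$, use a smooth cutoff at scale $1/|z|$ to split $g$ into a part supported in $(0,2/|z|]$ and a part supported in $[1/|z|,\infty)$. The first part contributes $O(|z|^{-\rho})$. After two integrations by parts, the second contributes at most
$$C|z|^{-2}\int_{1/|z|}^\infty t^{\rho-3}\,dt=O(|z|^{-\rho}).\qquad\square$$

## References

Butucea, C., Matias, C., 2005. Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. Bernoulli 11, 309–340.

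Butucea, C., Matias, C., Pouet, C., 2008. Adaptivity in convolution models with partially known noise distribution. Electron. J. Stat. 2, 897–915.

Carroll, R., Hall, P., 1988. Optimal rates of convergence for deconvolving a density. J. Amer. Statist. Assoc. 83, 1184–1186.

Donoho, D. L., Liu, R. C., 1991. Geometrizing rates of convergence, II. Ann. Statist. 19, 633–667.

Fan, J., 1991. On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Statist. 19, 1257–1272.

Gil-Pelaez, J., 1951. Note on the inversion theorem. Biometrika 38, 481–482.

Gill, R. D., Levit, B. Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1, 59–79.

Ingham, A. E., 1934. A note on Fourier transforms. J. London Math. Soc. 9, 29–32.

Kim, T., Sen, B., 2026. Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

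Kneip, A., Simar, L., Van Keilegom, I., 2015. Frontier estimation in the presence of measurement error with unknown variance. J. Econometrics 184, 379–393.

Koosis, P., 1988. The Logarithmic Integral I. Cambridge University Press.

Kotekal, S., 2024. Variance estimation in compound decision theory under boundedness. Advances in Neural Information Processing Systems 37.

Matias, C., 2002. Semiparametric deconvolution with unknown noise variance. ESAIM Probab. Stat. 6, 271–292.

Muskhelishvili, N. I., 1953. Singular Integral Equations. Noordhoff.

Polyanskiy, Y., Suresh, A. T., Wu, Y., 2017. Sample complexity of population recovery. Proceedings of the Conference on Learning Theory.

Schwarz, M., Van Bellegem, S., 2009. Consistent density deconvolution under partially known error distribution. TSE Working Paper 09-097.

Trefethen, L. N., 2020. Quantifying the ill-conditioning of analytic continuation. BIT Numer. Math. 60, 901–915.

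Tsybakov, A. B., 2009. Introduction to Nonparametric Estimation. Springer.

van Es, A. J., Uh, H.-W., 2004. Asymptotic normality of nonparametric kernel type deconvolution density estimators: crossing the Cauchy boundary. J. Nonparametr. Stat. 16, 261–277.

Wiener, N., 1949. Extrapolation, Interpolation, and Smoothing of Stationary Time Series. MIT Press.

Zolotarev, V. M., 1986. One-dimensional Stable Distributions. American Mathematical Society.
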